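\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Exact Duality Gap Rates for Non-Euclidean\\ Randomized Primal-Dual Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized primal-dual (RPD) method of Dang and Lan solves bilinear saddle point problems by updating one dual block per iteration. Its $\cO(1/N)$ rate was proved for a relaxed termination criterion, which adds a mean-zero perturbation to the duality gap. For Euclidean methods of this type, the relaxation later turned out to be unnecessary. We show that it is necessary for non-Euclidean prox-functions, and we determine the worst-case rate of the true expected gap under constant stepsizes. With the entropy the rate is $\Theta(N^{-1/2})$, as for stochastic mirror descent. When the blocks may use the $\ell_r$ prox-function, $1<r<2$, it is $\Theta(N^{-(2+r)/4})$. For all distance generating functions with bounded gradient it is $\cO(N^{-3/4})$, and this exponent cannot be increased. The lower bounds already hold for the primal objective of problems with at most three primal variables. We also show that keeping one running sum restores the $\cO(1/N)$ rate in every geometry, still with one dual subproblem per iteration.

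\vspace{.1in}
\noindent{\bf Keywords.} Saddle Point Optimization, Block Coordinate Methods, Bregman Distance, Duality Gap, Lower Bounds
\end{abstract}

\section{Introduction}

Block randomization and non-Euclidean geometry are two standard ways to make a first-order method scale. The first reduces the cost of an iteration, and the second reduces the dependence of the iteration count on the dimension. A deterministic primal-dual method has an $\cO(1/N)$ duality gap after $N$ iterations, and it keeps this rate under either modification. This paper studies what happens when both are made at once.

We consider the problem
\begin{equation}\label{spp}
\min_{x\in X}\max_{y\in Y}\ \Big\{L(x,y):=h(x)+\sum_{i=1}^p\big[\langle A_ix,y_i\rangle-J_i(y_i)\big]\Big\},\qquad Y=Y_1\times\dots\times Y_p,
\end{equation}
where $p\ge2$, the sets $X$ and $Y_i$ are convex and finite-dimensional, $h$ and $J_i$ are finite closed convex functions on them, and $A=(A_1;\dots;A_p)$ is linear. A typical example is risk minimization with a multiclass hinge loss. There each $Y_i$ is a simplex, for which the natural distance generating functions are the entropy and $\|\cdot\|_r^r$ with $r$ close to $1$.

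Dang and Lan \cite{DL} introduced the RPD method for \eqref{spp}, in Euclidean and non-Euclidean versions, by randomizing the method of Chambolle and Pock \cite{CP}. They noted that they could not bound the expected duality gap, and they proved an $\cO(1/N)$ rate for a relaxed criterion instead. That criterion controls the maximum of the expected gap function, whereas the expected duality gap is the expectation of its maximum. Bounds on the expected gap function at a fixed point also appear for later block methods with Bregman distances \cite{HJAS}. For a general random point the two quantities can be far apart \cite{ACW,BGM}. For the output of the Euclidean stochastic primal-dual hybrid gradient (SPDHG) method \cite{CERS}, however, Alacaoglu, Fercoq and Cevher \cite{AFC} proved that the true expected gap is also $\cO(1/N)$; see \cite{ACW} for related methods. Their argument extends to distance generating functions with Lipschitz gradient, and we regard that case as known. It covers neither the entropy nor $\|\cdot\|_r^r$.

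It is therefore natural to ask whether the relaxed criterion is only a device of the analysis, or whether the non-Euclidean RPD method really is slower than this criterion suggests. We show that it is slower, by an amount that depends on the regularity of the dual distance generating functions.
\begin{center}
\begin{tabular}{lccl}
\hline
Dual distance generating functions & Relaxed gap & True expected gap & \\
\hline
Lipschitz gradient & $\cO(N^{-1})$ & $\cO(N^{-1})$ & cf.\ \cite{AFC}\\
$\ell_r$ or Euclidean in each block & $\cO(N^{-1})$ & $\Theta(N^{-(2+r)/4})$ & Theorems \ref{thm:holder}, \ref{thm:lr}\\
Bounded gradient & $\cO(N^{-1})$ & $\cO(N^{-3/4})$, sharp exponent & Theorems \ref{thm:holder}, \ref{thm:lr}\\
Entropy, or arbitrary & $\cO(N^{-1})$ & $\Theta(N^{-1/2})$ & Theorems \ref{thm:general}, \ref{thm:entropy}\\
\hline
\end{tabular}
\end{center}
The rates are worst-case rates over problems with bounded operator norm and bounded feasible sets. The $\ell_r$ lower bound also applies to SPDHG with Bregman dual steps. The loss occurs because each block sees the primal iterates only at the times when it is selected. We remove it by giving the selected block the sum of all primal iterates so far.

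Apart from \cite{AFC}, two lines of work are closest to ours. First, Cai et al.\ \cite{Cai} showed that the long memory of entropic updates slows the \emph{last iterate} of deterministic optimistic methods. Our entropy example uses the same long memory, but it concerns the \emph{average}, which converges at the rate $1/N$ in the absence of sampling. Our $\ell_r$ example uses a different mechanism, an oscillation that is sustained by the sampling noise. Second, variance-reduced methods for variational inequalities \cite{AM,Dia} do attain an $\cO(1/N)$ expected gap with Bregman distances. We compare them with our modified method in Section~\ref{sec:fix}. We know of no earlier result that separates the rates of the two criteria for the averaged output of RPD or SPDHG, or that identifies the intermediate exponents.

Section~\ref{sec:crit} defines the termination criteria and a regularity condition. Section~\ref{sec:upper} recalls the RPD method and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:fix} analyzes the modified method, and Section~\ref{sec:end} lists the remaining questions.

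\section{The problem of interest and two termination criteria}\label{sec:crit}

Unless stated otherwise, $Z=X\times Y$ is compact. Let $f(x)=\max_{y\in Y}L(x,y)$ and $f^*=\min_Xf$. For $\hat z=(\hat x,\hat y)$ and $z=(x,y)$, put
\[
Q_0(\hat z,z)=L(\hat x,y)-L(x,\hat y),\qquad g_0(\hat z)=\max_{z\in Z}Q_0(\hat z,z)\ \ge\ f(\hat x)-f^*.
\]
The \emph{true expected gap} of a random point $\hat z$ is $\E[g_0(\hat z)]$. The \emph{relaxed gap} of \cite{DL} is
\begin{equation}\label{relaxed}
\E\Big[\max_{z\in Z}\{Q_0(\hat z,z)+\delta(y)\}\Big],
\end{equation}
where $\delta$ is a random function with $\E[\delta(y)]=0$ for each $y$. This quantity bounds $\max_z\E[Q_0(\hat z,z)]$. Since $\delta$ varies with $y$, it need not bound $\E[g_0(\hat z)]$.

Each $Y_i$ has a norm and a distance generating function $\omega_i$ in the sense of \cite{NJLS}. That is, $\omega_i$ is continuous and $1$-strongly convex on $Y_i$, and it is continuously differentiable on the set $Y_i^o$ where it has a subgradient. Its prox-function is
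\[
V_i(u,v)=\omega_i(v)-\omega_i(u)-\langle\nabla\omega_i(u),v-u\rangle\ \ge\ \tfrac12\|u-v\|^2 .
\]
On $Y$ we use $\|y\|^2=\sum_i\|y_i\|^2$ and $V=\sum_iV_i$. The set $X$ has its own norm and prox-function, also written $V$, and $\|A\|=\max_{\|x\|\le1}\|Ax\|_*$.

Let $\alpha\in[0,1]$. We say that the dual setup is \emph{$\alpha$-regular} with constant $G$ if there are metrics $\rho_i$ on $Y_i^o$ such that
\begin{equation}\label{regular}
\rho_i(u,v)^2\le V_i(u,v)\quad\mbox{and}\quad\|\nabla\omega_i(u)-\nabla\omega_i(v)\|_*\le G\rho_i(u,v)^\alpha\qquad\forall u,v\in Y_i^o,
\end{equation}
with the convention $0^0=1$. Taking $\rho_i(u,v)=\|u-v\|/\sqrt2$, we see that a bounded gradient gives $\alpha=0$, and that a Lipschitz gradient gives every $\alpha\in[0,1]$. The $\ell_r$ function lies between these cases. We write $a^{[\gamma]}={\rm sign}(a)|a|^\gamma$, applied coordinatewise to vectors.

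\begin{lemma}\label{lem:lr}
Let $1<r<2$, let $Y_i$ lie in the unit ball of $\|\cdot\|_r$, and let $\omega_i(u)=\|u\|_r^r/(r(r-1))$. Then $\omega_i$ is $1$-strongly convex for $\|\cdot\|_r$, and \eqref{regular} holds with $\alpha=2(r-1)/r$ and $G=6/(r-1)$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\sum_j|u_j|^{r-2}v_j^2\ge\|v\|_r^2$ for $\|u\|_r\le1$, which yields strong convexity. Put $M_j=\max\{|u_j|,|v_j|\}$ and omit the coordinates with $M_j=0$. Then
\[
V_i(u,v)\ge\tfrac12\sum_jM_j^{r-2}(u_j-v_j)^2,\qquad|u_j^{[r/2]}-v_j^{[r/2]}|\le2M_j^{r/2-1}|u_j-v_j|.
\]
So $\rho_i(u,v)=\|u^{[r/2]}-v^{[r/2]}\|_2/\sqrt8$ satisfies the first inequality in \eqref{regular}. The second follows because $(r-1)\nabla\omega_i(u)=(u^{[r/2]})^{[\alpha]}$, $|a^{[\alpha]}-b^{[\alpha]}|\le2|a-b|^\alpha$, and the dual exponent of $r$ is $2/\alpha$.
\end{proof}

\section{The algorithm and upper bounds}\label{sec:upper}

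We state the method in Subsection~\ref{sec:alg}. Subsection~\ref{sec:general} treats arbitrary distance generating functions, and Subsection~\ref{sec:holder} treats $\alpha$-regular ones.

\subsection{The RPD algorithm}\label{sec:alg}

Algorithm~\ref{alg:rpd} is the non-Euclidean RPD method of \cite[Section 4.2]{DL} with constant stepsizes. The extrapolation, the output weights and the longer last primal step are as in \cite{DL}. The initialization used there makes the first dual step idle, so we omit that step and shift the index.

\begin{algorithm}[H]
\caption{The non-Euclidean RPD method}\label{alg:rpd}
\begin{algorithmic}
\STATE Choose $x^0\in X^o$, $y^1\in\prod_iY_i^o$ and $\tau,\eta>0$.
\FOR{$t=1,\dots,N$}
\STATE 1. Set $x^t=\argmin_{x\in X}\{L(x,y^t)+\eta V(x^{t-1},x)\}$ and $\bar x^t=x^t+p(x^t-x^{t-1})$.
\STATE 2. Draw $i_t$ uniformly from $\{1,\dots,p\}$, independently of the past. Keep $y_i^{t+1}=y_i^t$ for $i\ne i_t$, and for $i=i_t$ set
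\[
y_i^{t+1}=\argmax_{y_i\in Y_i}\{\langle A_i\bar x^t,y_i\rangle-J_i(y_i)-\tau V_i(y_i^t,y_i)\}.
\]
\ENDFOR
\STATE Set $x^{N+1}=\argmin_{x\in X}\{pL(x,y^{N+1})+\eta V(x^N,x)\}$.
\STATE {\bf Output:} $\hat z^N=(N+p)^{-1}\big(\sum_{t=1}^Nz^t+pz^{N+1}\big)$, where $z^t=(x^t,y^t)$.
\end{algorithmic}
\end{algorithm}

Throughout this section we assume that
\begin{equation}\label{standing}
y^1\in\argmax_{y\in Y}L(x^0,y)\qquad\mbox{and}\qquad\eta\tau\ge4p^2\|A\|^2 .
\end{equation}
Up to the factor $4$, these are the conditions of \cite{DL}. We put
\[
D_X=\max_XV(x^0,\cdot),\quad D_i=\max_{Y_i}V_i(y_i^1,\cdot),\quad D_Y=\sum_iD_i,\quad B=\eta D_X+p\tau D_Y.
\]
We write $\E_t$ for the expectation given $i_1,\dots,i_{t-1}$. A sequence is \emph{predictable} if its $t$-th term is determined by these indices, as are $x^t$, $\bar x^t$ and $y^t$. For a random sequence $v$, let $\nn{v}=(\sum_{t=1}^N\E\|v^t\|^2)^{1/2}$, in the norm of the space containing $v^t$. Finally, let
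\[
\chi_{t,i}=\mathbf 1\{i_t=i\},\qquad\xi_{t,i}=1-p\chi_{t,i},\qquad d^t=x^t-x^{t-1},\qquad\theta_i^t=\nabla\omega_i(y_i^t).
\]
Note that $\E_t\xi_{t,i}=0$, $\E_t\xi_{t,i}^2=p-1$ and $|\xi_{t,i}|\ge1$.

\subsection{Arbitrary distance generating functions}\label{sec:general}

We begin with a version of the recursion in \cite{DL} that retains the slack in the dual optimality condition. For $i=i_t$, this condition says that the function
\begin{equation}\label{slack}
e_t(y_i):=J_i(y_i)-J_i(y_i^{t+1})-\langle A_i\bar x^t-\tau(\theta_i^{t+1}-\theta_i^t),\,y_i-y_i^{t+1}\rangle
\end{equation}
is nonnegative on $Y_i$. Let $\ell_{t,i}(y_i)=\langle A_i\bar x^t,y_i\rangle-J_i(y_i)$, and define
\begin{align*}
\Delta_t(y)&=\textstyle\sum_i\xi_{t,i}[\ell_{t,i}(y_i)-\ell_{t,i}(y_i^t)],\\
R_t&=p^2\langle Ad^t,y^{t+1}-y^t\rangle-\eta V(x^{t-1},x^t)-p\tau V(y^t,y^{t+1}),\\
P_t(z)&=\eta V(x^{t-1},x)+p\tau V(y^t,y)+p[L(x^{t-1},y)-L(x^{t-1},y^t)].
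\end{align*}

\begin{proposition}\label{prop:rec}
For $1\le t\le N$ and all $z\in Z$, whether or not $Z$ is bounded,
\begin{align}
Q_0(z^t,z)&\le P_t(z)-P_{t+1}(z)+R_t+\Delta_t(y)-pe_t(y_{i_t}),\label{rec}\\
\E_tR_t&\le-\tfrac12\E_t[\eta V(x^{t-1},x^t)+p\tau V(y^t,y^{t+1})],\label{diss}\\
(N+p)Q_0(\hat z^N,z)&\le\eta V(x^0,x)+p\tau V(y^1,y)+\textstyle\sum_{t=1}^N[R_t+\Delta_t(y)-pe_t(y_{i_t})].\label{sum}
\end{align}
\end{proposition}

\begin{proof}
For $i=i_t$, definition \eqref{slack} and the three-point identity give
\[
\ell_{t,i}(y_i)-\ell_{t,i}(y_i^{t+1})=\tau[V(y^t,y)-V(y^{t+1},y)-V(y^t,y^{t+1})]-e_t(y_i).
\]
With $\ell_t=\sum_i\ell_{t,i}$, it follows that
\begin{align*}
\ell_t(y)-\ell_t(y^t)={}&\Delta_t(y)+p[\ell_t(y^{t+1})-\ell_t(y^t)]\\
&+p\tau[V(y^t,y)-V(y^{t+1},y)-V(y^t,y^{t+1})]-pe_t(y_{i_t}).
\end{align*}
Into this identity we substitute
\begin{align*}
\ell_t(y)-\ell_t(y^t)&=(p+1)[L(x^t,y)-L(x^t,y^t)]-p[L(x^{t-1},y)-L(x^{t-1},y^t)],\\
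\ell_t(y^{t+1})-\ell_t(y^t)&=L(x^t,y^{t+1})-L(x^t,y^t)+p\langle Ad^t,y^{t+1}-y^t\rangle .
\end{align*}
Adding the primal optimality condition
\[
L(x^t,y^t)-L(x,y^t)\le\eta[V(x^{t-1},x)-V(x^t,x)-V(x^{t-1},x^t)]
\]
then gives \eqref{rec}. Next,
\[
p^2\langle Ad^t,y^{t+1}-y^t\rangle\le\tfrac{p^3}{\tau}\|A_{i_t}d^t\|_*^2+\tfrac{p\tau}4\|y^{t+1}-y^t\|^2 .
\]
The first term on the right has conditional mean $p^2\|Ad^t\|_*^2/\tau\le\eta\|d^t\|^2/4$. This proves \eqref{diss}.

The optimality condition for $x^{N+1}$, together with
\[
p\langle Ad^{N+1},y-y^{N+1}\rangle\le\eta V(x^N,x^{N+1})+p\tau V(y^{N+1},y),
\]
gives $pQ_0(z^{N+1},z)\le P_{N+1}(z)$. Also $P_1(z)\le\eta V(x^0,x)+p\tau V(y^1,y)$ by the choice of $y^1$. Summing \eqref{rec} and using the convexity of $Q_0(\cdot,z)$, we obtain \eqref{sum}.
\end{proof}

With $\delta(y)=-(N+p)^{-1}\sum_t\Delta_t(y)$, the proposition bounds the relaxed gap \eqref{relaxed} by $B/(N+p)$, in agreement with \cite{DL}. Taking expectations in \eqref{sum} at a saddle point $z$ also gives
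\begin{equation}\label{path}
\sum_{t=1}^N\E[\eta V(x^{t-1},x^t)+p\tau V(y^t,y^{t+1})]\le2B,\qquad\mbox{and hence}\qquad p\|A\|\,\nn{d}\le\sqrt{\tau B}.
\end{equation}

The next lemma collects two standard estimates. Part a) is the device of \cite{NJLS} that is used in \cite{AFC}. Part b) is the kind of estimate used for SAGA-type tables \cite{SAGA,Dia}.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[a)] If $v$ is predictable, then $\E\max_{y\in Y}\sum_{t,i}\xi_{t,i}\langle v_i^t,y_i-y_i^1\rangle\le\sqrt{2pD_Y}\,\nn{v}$.
\item[b)] Let $\beta\in(0,1]$, and let $a,c$ be nonnegative sequences with $a$ predictable. If $a_1\le c_1$ and $a_{t+1}\le(1-\beta\chi_{t,i})a_t+c_{t+1}$ for $t<N$, then $\nn{a}\le(2p/\beta)\nn{c}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Psi(\theta)=\max_y\{\langle\theta,y-y^1\rangle-V(y^1,y)\}$ vanishes at $0$ and has a $1$-Lipschitz gradient. Let $M_i=\sum_t\xi_{t,i}v_i^t$. This is a sum of martingale differences, so $\E\Psi(\gamma M)\le\gamma^2p\nn{v}^2/2$ for every $\gamma>0$. Since $\max_y\langle M,y-y^1\rangle\le(\Psi(\gamma M)+D_Y)/\gamma$, optimizing $\gamma$ proves a).

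For b), we have $\E_t(1-\beta\chi_{t,i})^2\le1-\beta/p\le(1-\frac{\beta}{2p})^2$. Minkowski's inequality therefore gives $\nn{a}\le(1-\frac{\beta}{2p})\nn{a}+\nn{c}$.
\end{proof}

Both upper bounds use the initial slack
\[
\bar e_{1,i}(y_i):=J_i(y_i)-J_i(y_i^1)-\langle A_ix^0,y_i-y_i^1\rangle,
\]
which is nonnegative by \eqref{standing}. Let $z^\sharp$ maximize $Q_0(\hat z^N,\cdot)$. Then $y_i^\sharp$ maximizes $\langle A_i\hat x^N,\cdot\rangle-J_i$, and so
\begin{equation}\label{sharp}
\bar e_{1,i}(y_i^\sharp)\le\langle A_i(\hat x^N-x^0),y_i^\sharp-y_i^1\rangle\le\sqrt{2D_i}\,\|A_i(\hat x^N-x^0)\|_* .
\end{equation}

\begin{theorem}\label{thm:general}
Under \eqref{standing}, for arbitrary distance generating functions,
\[
\E[g_0(\hat z^N)]\le\frac{3B}N+4\|A\|\sqrt{\frac{pD_XD_Y}N}.
\]
\end{theorem}

\begin{proof}
Let $v^t=A(\bar x^t-x^0)$. Up to a mean-zero term that does not depend on $y$,
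\[
\Delta_t(y)=\sum_i\xi_{t,i}[\langle v_i^t,y_i-y_i^1\rangle-\bar e_{1,i}(y_i)].
\]
By \eqref{path}, $\nn{v}\le\|A\|\sqrt{2ND_X}+\sqrt{\tau B}$. By Lemma~\ref{lem:tools}a), the linear terms thus contribute at most $2\|A\|\sqrt{pND_XD_Y}+\sqrt2B$ to $\E\sum_t\Delta_t(y^\sharp)$. By \eqref{sharp} and the Cauchy--Schwarz inequality, the remaining terms contribute at most
\[
\|A\|\sqrt{2D_X}\ \E\Big[\sum_i2D_i\Big(\sum_t\xi_{t,i}\Big)^2\Big]^{1/2}\le2\|A\|\sqrt{pND_XD_Y}.
\]
Now put $z=z^\sharp$ in \eqref{sum}, and use $e_t\ge0$ and $\E R_t\le0$.
\end{proof}

\subsection{Regular distance generating functions}\label{sec:holder}

The Euclidean analysis bounds the variance of $\Delta_t$ by the squared increments of $\theta^t$. Without a Lipschitz gradient, \eqref{path} no longer bounds their sum by a constant. We therefore average the optimality conditions of each block over roughly its last $1/\beta$ updates. The increments of $\theta^t$ telescope in this average. The price is that the average lags behind $\bar x^t$, and the rate comes from balancing these two effects.

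\begin{theorem}\label{thm:holder}
Suppose that \eqref{standing} holds and that the dual setup is $\alpha$-regular with constant $G$. Then
\[
\E[g_0(\hat z^N)]\le p\Big[8B+\tau G\sqrt{2D_Y}\,(8B/\tau)^{\alpha/2}\Big]\,N^{-\frac{3-\alpha}{4-2\alpha}}.
\]
\end{theorem}

\begin{proof}
Fix $\beta\in(0,1]$. For each block $i$, define functions $\bar e_{t,i}$, vectors $\pi_i^t$ and probability measures $\nu_i^t$ as follows. They start from $\bar e_{1,i}$, from $A_ix^0$ and from the point mass at $y_i^1$. They change only when $i_t=i$, and then
\[
\bar e_{t+1,i}=(1-\beta)\bar e_{t,i}+\beta e_t,\qquad\pi_i^{t+1}=(1-\beta)\pi_i^t+\beta A_i\bar x^t,\qquad\nu_i^{t+1}=(1-\beta)\nu_i^t+\beta\,{\rm Dirac}(y_i^t).
\]
All three sequences are predictable, and $\bar e_{t,i}\ge0$. Let $\bar\theta_i^t=\int\nabla\omega_i\,d\nu_i^t$. When $i_t=i$, we have
\[
\theta_i^{t+1}-\bar\theta_i^{t+1}=(1-\beta)(\theta_i^t-\bar\theta_i^t)+(\theta_i^{t+1}-\theta_i^t).
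\]
By \eqref{slack} and induction, $J_i-\bar e_{t,i}$ is therefore affine with slope $\pi_i^t-\tau\beta(\theta_i^t-\bar\theta_i^t)$. Hence $\ell_{t,i}+\bar e_{t,i}$ is affine with slope
\[
v_i^t:=(A_i\bar x^t-\pi_i^t)+\tau\beta(\theta_i^t-\bar\theta_i^t).
\]
Up to a mean-zero term that does not depend on $y$, we thus have
\[
\Delta_t(y)=\sum_i\xi_{t,i}[\langle v_i^t,y_i-y_i^1\rangle-\bar e_{t,i}(y_i)].
\]

The slack retained in \eqref{sum} absorbs the nonlinear terms. Indeed, as functions on $Y_i$,
\[
-\sum_t\xi_{t,i}\bar e_{t,i}-p\sum_{t:\,i_t=i}e_t\ \le\ p\sum_{t:\,i_t=i}(\bar e_{t,i}-e_t)=\frac p\beta(\bar e_{1,i}-\bar e_{N+1,i})\le\frac p\beta\bar e_{1,i}.
\]
By \eqref{sharp} and \eqref{standing}, $p\sum_i\bar e_{1,i}(y_i^\sharp)\le2p\|A\|\sqrt{D_XD_Y}\le B/2$. So \eqref{sum} at $z=z^\sharp$ and Lemma~\ref{lem:tools}a) give
\begin{equation}\label{mid}
N\,\E[g_0(\hat z^N)]\le B+\frac B{2\beta}+\sqrt{2pD_Y}\,\big(\nn{A\bar x-\pi}+\tau\beta\nn{\theta-\bar\theta}\big).
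\end{equation}

It remains to bound the two norms. Put $\bar x^0=x^0$ and $d^0=0$, so that $\bar x^t-\bar x^{t-1}=(p+1)d^t-pd^{t-1}$. Lemma~\ref{lem:tools}b) applies with $a_t=\|A_i\bar x^t-\pi_i^t\|_*$ and $c_t=\|A_i(\bar x^t-\bar x^{t-1})\|_*$. Summing the squares over $i$ and using \eqref{path}, we get
\[
\nn{A\bar x-\pi}\le\frac{2p}\beta(2p+1)\|A\|\,\nn{d}\le\frac{2(2p+1)}\beta\sqrt{\tau B}.
\]
Next let $a_{t,i}=\int\rho_i(y_i^t,\cdot)\,d\nu_i^t$. Then $a_{1,i}=0$, and the triangle inequality gives
\[
a_{t+1,i}\le(1-\beta\chi_{t,i})a_{t,i}+\rho_i(y_i^t,y_i^{t+1}).
\]
By Lemma~\ref{lem:tools}b), \eqref{regular} and \eqref{path}, we have $\sum_{t,i}\E a_{t,i}^2\le8pB/(\beta^2\tau)$. By \eqref{regular} and Jensen's inequality, $\|\theta_i^t-\bar\theta_i^t\|_*\le Ga_{t,i}^\alpha$. A second use of Jensen's inequality gives
\[
\nn{\theta-\bar\theta}^2\le G^2(pN)^{1-\alpha}\big(8pB/(\beta^2\tau)\big)^\alpha .
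\]
We insert both estimates into \eqref{mid}, and use $p\tau D_Y\le B$ and $\frac32+2\sqrt2(2p+1)\le8p$. This yields
\[
N\,\E[g_0(\hat z^N)]\le\frac{8pB}\beta+p\tau G\sqrt{2D_Y}\,(8B/\tau)^{\alpha/2}(\beta\sqrt N)^{1-\alpha}.
\]
The choice $\beta=N^{-(1-\alpha)/(4-2\alpha)}$ makes $(\beta\sqrt N)^{1-\alpha}=1/\beta$ and proves the claim.
\end{proof}

\begin{corollary}\label{cor:upper}
Suppose that \eqref{standing} holds. If every $\nabla\omega_i$ is bounded, then $\E[g_0(\hat z^N)]=\cO(N^{-3/4})$. If every block is either Euclidean or as in Lemma~\ref{lem:lr}, then $\E[g_0(\hat z^N)]=\cO(N^{-(2+r)/4})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:holder} with $\alpha=0$ and with $\alpha=2(r-1)/r$.
\end{proof}

The constants in these bounds depend only on $p,\tau,\eta,D_X,D_Y$ and $G$. No regularity is required of the primal distance generating function. For $\alpha=1$, Theorem~\ref{thm:holder} gives the rate $\cO(1/N)$ expected from \cite{AFC}.

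\section{Lower bounds for the RPD method}\label{sec:lower}

In this section we show that the exponents in Theorems~\ref{thm:general} and \ref{thm:holder} cannot be improved. In both constructions $X$ is Euclidean and $J_i=0$. The feasible sets, the distance generating functions and the initial point do not depend on $N$, and $\|A\|$ stays bounded.

\subsection{The entropy}

Let $X=[-1,0]\times[0,3]$ with $x=(u,w)$ and $x^0=0$. Let $Y_1=[0,1]$ with $y_1^1=1/2$ and
\[
\omega_1(y_1)=y_1\ln y_1+(1-y_1)\ln(1-y_1).
\]
For $i\ge2$, let $Y_i=\{0\}$ and $A_i=0$. Define
\begin{equation}\label{ex1}
A_1x=u+w,\qquad h(x)=\eta(u-\sigma w),\qquad\sigma=\frac2N\Big(1+\sqrt{\frac{p-1}N}\Big).
\end{equation}
Then $y^1$ maximizes $L(x^0,\cdot)$, and we have $\|A\|=\sqrt2$, $D_X=5$ and $D_Y=\ln2$.

In this example $A_1x^t$ drifts from $-1$ to about $1$, and its sum over all iterations is slightly positive. With constant probability, its sum over the iterations seen by block~1 is still negative. The block then fails to react.

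\begin{theorem}\label{thm:entropy}
Fix $p\ge2$. Let $\tau,\eta>0$ be constants, or more generally let $\tau+\eta+1/\eta=\cO(N^c)$ for some $c<1/2$. Then Algorithm~\ref{alg:rpd} applied to \eqref{ex1} satisfies
\[
\liminf_{N\to\infty}\sqrt{\frac N{p-1}}\ \E[f(\hat x^N)-f^*]\ge\frac1{25}.
\]
\end{theorem}

\begin{proof}
We have $u^t=-1$ for all $t\ge1$. For $t\le N$, the point $w^t$ is the projection of $w^{t-1}+\sigma-y_1^t/\eta$ onto $[0,3]$. Thus $w^t-w^{t-1}\le\sigma$ and $w^t\le\sigma t$, and the constraint $w\le3$ is inactive for large $N$. Since $\theta_1^t=\ln(y_1^t/(1-y_1^t))$, we get
\[
\tau\ln y_1^{t+1}\le\tau\theta_1^{t+1}=\sum_{k=1}^t\chi_{k,1}A_1\bar x^k\le S_t:=\sum_{k=1}^t\chi_{k,1}\big(\sigma(k+p)-1\big).
\]
The summands of $S_t$ are independent and uniformly bounded, and
\[
\E S_N=\frac{\sqrt{(p-1)N}}p+\cO(1),\qquad{\rm Var}\,S_N=(1+o(1))\frac{(p-1)N}{3p^2}.
\]
Let $K=\lceil\sqrt N/\ln N\rceil$, and let $\mathcal E$ be the event that $\max\{S_K,S_N\}\le-K/(2p)$. We have $S_K/K\to-1/p$ in probability, and $K=o(\sqrt N)$. By the central limit theorem, $\Prob(\mathcal E)$ tends to the probability that a standard normal variable is below $-\sqrt3$. This probability exceeds $1/25$.

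The coefficients $\sigma(k+p)-1$ increase with $k$, so every path of $S_t$ is first nonincreasing and then nondecreasing. On $\mathcal E$ we therefore have $S_t\le-K/(2p)$ for all $K\le t\le N$. It follows that, uniformly in $t\le N$,
\[
w^t\ge\sigma(t-K)-N\eta^{-1}e^{-K/(2p\tau)}=\sigma t-o(N^{-1/2}).
\]
Hence $\hat w^N\ge\sigma N/2-o(N^{-1/2})$ on $\mathcal E$. Since $f(x)=h(x)+\max\{u+w,0\}$ and $f^*\le f(-1,0)$, on $\mathcal E$ we obtain
\[
f(\hat x^N)-f^*\ge\hat w^N-1-3\eta\sigma\ge\sqrt{(p-1)/N}-o(N^{-1/2}).
\]
Outside $\mathcal E$ the error is nonnegative.
\end{proof}

The leading term of Theorem~\ref{thm:general} is thus tight in both $N$ and $p$. On the same instances, with constant stepsizes satisfying \eqref{standing}, the relaxed gap is $\cO(1/N)$. In terms of the true gap, entropic RPD has the same worst-case dependence on $N$ as stochastic mirror descent \cite{NJLS}.

\subsection{The $\ell_r$ distance generating function}

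Fix $p\ge3$, $r\in(1,2)$ and stepsizes with $\eta\tau>4p^2$. Let $X=[-1,1]^3$ with $x=(s,u,w)$, let $h=0$, and let $Y_i=[-1,1]$ for all $i$. Block~1 uses $\omega_1(y_1)=|y_1|^r/(r(r-1))$, and the other blocks are Euclidean. Put
\[
\lambda=N^{-1/2},\qquad\varepsilon=N^{-r/4},\qquad\kappa=\lambda/\varepsilon=N^{-(2-r)/4},
\]
and define
\begin{equation}\label{ex2}
A_1x=u,\qquad A_2x=\lambda s+\kappa(u+w),\qquad A_3x=\lambda s-\kappa(u+w),\qquad A_i=0\ \ (i>3).
\end{equation}
The initial point is $x^0=0$, $y^1=(0,a,a,0,\dots,0)$, where the constant $a\in(0,1)$ is fixed in Lemma~\ref{lem:free}. We have $f(x)=\|Ax\|_1$ and $f^*=0$. Since $\|A\|\to1$, condition \eqref{standing} holds for large $N$, which we assume from now on.

The construction works as follows. The pair $(s,y_2+y_3)$ is a slow oscillator, which survives for $N$ iterations. Because blocks 2 and 3 are updated at different random times, this oscillator injects noise into $y_2-y_3$. The noise sustains a faster oscillation in which $u$ has size $\varepsilon$. Block~1 sees only a random sample of the values of $u$, so it misjudges their average by about $\varepsilon/\sqrt N=N^{-(2+r)/4}$. We first make this last step precise.

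\begin{lemma}\label{lem:reduce}
For problem \eqref{ex2} and every $\Lambda>0$,
\[
(N+p)\,\E[f(\hat x^N)]\ge\frac\Lambda3\,\Prob\Big\{\sum_{t=1}^N(\bar u^t)^2>\Lambda^2\Big\}-p\tau D_Y.
\]
\end{lemma}

\begin{proof}
Let $M=\sum_t\xi_{t,1}\bar u^t$. Applying \eqref{sum} with $x=0$ and $y=(\pm1,0,\dots,0)$ gives
\[
|(N+p)\hat u^N-M|\le p\tau D_Y+\sum_t[R_t+\Delta_t(0)].
\]
The right-hand side has mean at most $p\tau D_Y$, and $f(\hat x^N)\ge|\hat u^N|$. Burkholder's weak-type inequality \cite[Theorem 3.1]{Bur} states that a finite sum of martingale differences $m_t$ satisfies $\Lambda\Prob\{\sum_tm_t^2>\Lambda^2\}\le3\,\E|\sum_tm_t|$. We apply it to $M$ and use $|\xi_{t,1}|\ge1$.
\end{proof}

To estimate $\bar u^t$ we study the \emph{free process}. It is generated by Steps 1 and 2 of Algorithm~\ref{alg:rpd} for all $t\ge1$, with the same indices $i_t$ and without constraints. For this purpose $\omega_1$ is extended to $\bbr$ by $\omega_1''(y_1)=\max\{|y_1|^{r-2},1\}$. Let $T$ be the first $t$ at which the free iterate $z^t$ is outside the cube $[-1,1]^{3+p}$. The event $\{t<T\}$ is determined by $i_1,\dots,i_{t-1}$. For $t<T$ and $t\le N$, the free and the actual iterates coincide. In the next two statements, all iterates are those of the free process.

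Define the rescaled state
\[
\zeta^t=(U,W,D,\Theta):=\Big(\frac{\bar u^t}\varepsilon,\ \frac{\bar w^t}\varepsilon,\ \frac{y_2^t-y_3^t}\varepsilon,\ \frac{\theta_1^t}{\lambda^{r-1}}\Big).
\]
Let $\varphi(\Theta)=((r-1)\Theta)^{[1/(r-1)]}$ and $F=\varphi(\Theta)+D$. The function $\varphi$ is continuously differentiable because $r<2$. When $|y_1^t|\le1$, we have $y_1^t=\lambda\varphi(\Theta)$, and hence
\begin{equation}\label{dt}
-\eta d^t=A^Ty^t=\lambda\,(y_2^t+y_3^t,\ F,\ D).
\end{equation}
Let $\mu_N$ be the occupation measure
\[
\mu_N(\cdot)=\frac1N\sum_{t=1}^N\Prob\{t<T,\ (\zeta^t,\bar s^t)\in\cdot\}.
\]
It has mass at most $1$ and is supported on $\bbr^4\times[-2p-1,2p+1]$.

\begin{lemma}\label{lem:free}
There are constants $a\in(0,1)$ and $c_0,C_0>0$ such that, for all large $N$,
\[
\int[F^2+D^2+(U+W)^2]\,d\mu_N\le C_0\qquad\mbox{and}\qquad\int|\bar s|\,d\mu_N\ge c_0.
\]
\end{lemma}

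\begin{proof}
Below, $C$ and $c_1$ denote positive constants that depend on neither $a$ nor $N$. We have $Q_0(z^t,0)=0$ and $P_1(0)=p\tau a^2$. By \eqref{standing},
\[
P_t(0)\ge\tfrac\eta4\|x^{t-1}\|^2+\tfrac{p\tau}4\|y^t\|^2 .
\]
By \eqref{rec} and \eqref{diss}, $P_t(0)$ is a nonnegative supermartingale. These relations and the maximal inequality give
\begin{equation}\label{apriori}
\Prob\{T\le N\}\le Ca^2,\qquad\E\|\bar x^t\|^2\le Ca^2,\qquad\sum_{t=1}^N\E[\|d^t\|^2+\|y^{t+1}-y^t\|^2]\le Ca^2 .
\end{equation}
Moreover,
\[
p\tau^2\,\E_t\|y^{t+1}-y^t\|^2\ge(A_2\bar x^t)^2+(A_3\bar x^t)^2\ge2\lambda^2(U+W)^2 .
\]
Since $\lambda^2=1/N$, the first claim follows from this inequality, \eqref{dt} and \eqref{apriori}.

For the second claim, note that $s^t-s^{t-1}=-\lambda(y_2^t+y_3^t)/\eta$, and that the increment of $y_2^t+y_3^t$ has conditional mean $2\lambda\bar s^t/(p\tau)$. So $m_t=\E s^t$ satisfies $m_0=0$, $m_1=-2a\lambda/\eta$ and
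\[
m_{t+1}-2m_t+m_{t-1}=-\gamma^2[(p+1)m_t-pm_{t-1}],\qquad\gamma^2=\frac2{p\tau\eta N}.
\]
For large $N$, the characteristic roots are complex, with modulus $\sqrt{1-p\gamma^2}$ and arguments $\pm\vartheta$, where $\vartheta/\gamma\to1$. Thus
\[
m_t=m_1(1-p\gamma^2)^{(t-1)/2}\,\frac{\sin t\vartheta}{\sin\vartheta}.
\]
Here $|m_1|/\sin\vartheta\to a\sqrt{2p\tau/\eta}$ and $(1-p\gamma^2)^{N/2}\to e^{-1/(\tau\eta)}$. Also $N^{-1}\sum_{t\le N}\sin^2t\vartheta\to1/2$, because $\vartheta\to0$ and $N\vartheta\to\infty$. Since $\E\bar s^t=m_t+\cO(\lambda)$, we conclude that $N^{-1}\sum_{t\le N}|\E\bar s^t|\ge c_1a$ for large $N$. By \eqref{apriori} and the Cauchy--Schwarz inequality,
\[
\E[|\bar s^t|\mathbf 1\{t<T\}]\ge|\E\bar s^t|-Ca^2 .
\]
It suffices to fix $a$ so small that $c_0:=c_1a-Ca^2>0$.
\end{proof}

The main step is to show that $u$ cannot stay small while the slow oscillator is moving. The proof applies the occupation measure approach to averaging (see Kurtz \cite{Kur}) on two time scales.

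\begin{proposition}\label{prop:excite}
There is a constant $c>0$ such that $\mu_N\{|U|>c\}\ge c$ for all large $N$.
\end{proposition}

\begin{proof}
Suppose not. Then there are $N_k\to\infty$ with $\mu_{N_k}\{|U|>1/k\}<1/k$. Together with the moment bound in Lemma~\ref{lem:free}, this makes the measures $\mu_{N_k}$ tight. Along a subsequence they converge weakly to a measure $\mu$ such that
\begin{equation}\label{limit}
U=0\ \ \mu\mbox{-a.e.},\qquad\int|\bar s|\,d\mu\ge c_0 .
\end{equation}

\emph{Step 1: the rescaled dynamics.} Without constraints we have
\begin{equation}\label{spdhg}
\bar x^{t+1}=\bar x^t-\eta^{-1}A^T[y^{t+1}+p(y^{t+1}-y^t)].
\end{equation}
Let $t<T$, let $\zeta^t$ lie in a fixed compact set, and let $N$ be large. We mark values at time $t+1$ by $+$. Using $\varepsilon/\lambda^{r-1}=\kappa$, we obtain
\begin{align*}
\Theta^+&=\Theta+\tfrac\kappa\tau\chi_{t,1}U,&D^+&=D+\tfrac\kappa\tau[(\chi_{t,2}+\chi_{t,3})(U+W)+(\chi_{t,2}-\chi_{t,3})\bar s^t],\\
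U^+&=U-\tfrac\kappa\eta[(p+1)F^+-pF],&W^+&=W-\tfrac\kappa\eta[(p+1)D^+-pD].
\end{align*}
Thus $\zeta^{t+1}-\zeta^t=\kappa b_{i_t}(\zeta^t,\bar s^t)+\cO(\kappa^2)$ uniformly, for continuous vector fields $b_1,\dots,b_p$. Their average is
\[
b(\zeta)=\Big(-\frac F\eta,\ -\frac D\eta,\ \frac{2(U+W)}{p\tau},\ \frac U{p\tau}\Big).
\]
The function
\[
H(\zeta)=\frac\eta2(U^2+W^2)+\frac{p\tau}4D^2+p\tau\int_0^\Theta\varphi
\]
is nonnegative, is of class $C^2$ and has compact sublevel sets. Direct substitution shows that $\langle\nabla H,b\rangle=0$.

We will use test functions $\phi\ge0$ of compact support in $\bbr^4$. For any such function, telescoping gives
\begin{equation}\label{tele}
\sum_{t=1}^N\E\big[\mathbf 1\{t<T\}\,\E_t(\phi(\zeta^{t+1})-\phi(\zeta^t))\big]\le\max\phi .
\end{equation}
If $\zeta^t$ is outside the support of $\phi$, the increment of $\phi$ is nonnegative. We therefore need the expansion above only on the support.

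\emph{Step 2: $\mu$ is concentrated on $\zeta=0$.} If $\phi$ is of class $C^1$, then on $\{t<T\}$ we have, uniformly,
\[
\E_t(\phi(\zeta^{t+1})-\phi(\zeta^t))\ge\kappa\langle\nabla\phi,b\rangle(\zeta^t)-o(\kappa).
\]
Dividing \eqref{tele} by $N\kappa\to\infty$ gives $\int\langle\nabla\phi,b\rangle\,d\mu\le0$. Take $\phi=(C+\psi)\varrho(H)$, where $\psi$ is any $C^1$ function, $\varrho\ge0$ is smooth with compact support, and $C$ is so large that $\phi\ge0$. Since $\langle\nabla H,b\rangle=0$, we get
\[
\int\varrho(H)\langle\nabla\psi,b\rangle\,d\mu\le0 .
\]
As $\varrho$ is arbitrary, $\langle\nabla\psi,b\rangle$ must vanish $\mu$-a.e.\ whenever it is nonnegative $\mu$-a.e. We use this three times, starting from \eqref{limit}.
\begin{itemize}
\item For $\psi=-UF$, we have $\langle\nabla\psi,b\rangle=F^2/\eta$ on $\{U=0\}$. Hence $F=0$ a.e.
\item For $\psi=WF$, we have $\langle\nabla\psi,b\rangle=2W^2/(p\tau)$ on $\{U=F=0\}$. Hence $W=0$ a.e.
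\item For $\psi=-WD$, we have $\langle\nabla\psi,b\rangle=D^2/\eta$ on $\{W=0\}$. Hence $D=0$ a.e.
\end{itemize}
Finally $\varphi(\Theta)=F-D=0$, so $\zeta=0$ $\mu$-a.e.

\emph{Step 3: the noise excludes $\zeta=0$.} Take $\phi=H\varrho(H)$, with $\varrho$ as above and $\varrho=1$ near $0$. This function is of class $C^2$, and $\langle\nabla\phi,b\rangle=0$. A second-order expansion gives, on $\{t<T\}$ and for some constant $C$,
\[
\E_t(\phi(\zeta^{t+1})-\phi(\zeta^t))\ge\kappa^2\,\Gamma(\zeta^t,\bar s^t)-o(\kappa^2),\qquad\Gamma:=\frac1{2p}\sum_{i=1}^p\langle\nabla^2\phi\,b_i,b_i\rangle-C\|\nabla\phi\| .
\]
The function $\Gamma$ is continuous and bounded. Dividing \eqref{tele} by $N\kappa^2=N^{r/2}\to\infty$ gives $\int\Gamma\,d\mu\le0$.

At $\zeta=0$ we have $\nabla\phi=0$ and $\partial^2\phi/\partial D^2=p\tau/2$. There $b_2=-b_3=(0,0,\bar s/\tau,0)$, and the other $b_i$ vanish. Hence $\Gamma(0,\bar s)=\bar s^2/(2\tau)$. By Step 2 it follows that $\int\bar s^2\,d\mu=0$, which contradicts \eqref{limit}.
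\end{proof}

\begin{theorem}\label{thm:lr}
Let $p\ge3$, $1<r<2$ and $\eta\tau>4p^2$. There is a constant $c'>0$, depending only on $p,r,\tau,\eta$, such that Algorithm~\ref{alg:rpd} applied to \eqref{ex2} satisfies
\[
\E[f(\hat x^N)-f^*]\ge c'N^{-(2+r)/4}\qquad\mbox{for all large }N.
\]
\end{theorem}

\begin{proof}
Consider the fraction of the indices $t\le N$ for which $t<T$ and $|\bar u^t|>c\varepsilon$. By Proposition~\ref{prop:excite} its mean is at least $c$. Since it is at most $1$, it exceeds $c/2$ with probability at least $c/2$. The free and the actual iterates agree before $T$, so on this event the actual iterates satisfy $\sum_t(\bar u^t)^2>c^3N\varepsilon^2/2$. Now apply Lemma~\ref{lem:reduce} with $\Lambda=(c^3/2)^{1/2}N^{(2-r)/4}$, which tends to infinity.
\end{proof}

As $r$ ranges over $(1,2)$, the number $\alpha=2(r-1)/r$ ranges over $(0,1)$. Theorem~\ref{thm:holder} therefore has the exact order in $N$ for every $\alpha\in(0,1)$. All these examples have bounded gradients, so letting $r\downarrow1$ shows that the exponent $3/4$ in Corollary~\ref{cor:upper} cannot be increased either.

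The lower bound is not caused by the particular extrapolation used in RPD. When $X=\bbr^3$, relation \eqref{spdhg} holds for the actual iterates, and it is the primal step of SPDHG \cite{CERS}. So $(\bar x^t,y^t)$ is then a trajectory of SPDHG with dual prox-functions $V_i$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lr}, but with $X=\bbr^3$, the SPDHG average $N^{-1}\sum_{t=1}^N\bar x^t$ has expected primal error $\Omega(N^{-(2+r)/4})$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:lr} applies unchanged, with $T$ still the exit time from the cube. Moreover, $\sum_t\bar x^t=(N+p)\hat x^N-pd^{N+1}$, where $d^{N+1}=-pA^Ty^{N+1}/\eta$ is bounded. The claim follows because $f=\|A\cdot\|_1$ is a norm.
\end{proof}

\section{A modified method and its relation to dual averaging}\label{sec:fix}

In both examples, the selected block works with a sampled sum of the primal iterates. The exact sum is the same for all blocks and costs one vector to store. Algorithm~\ref{alg:fix} uses it in an optimistic dual averaging step \cite{Nes09,RS} and takes its primal step from SPDHG. Dual averaging also appears in the block method of Song, Wright and Diakonikolas \cite{SWD}, but there each block accumulates only the iterates at which it was selected.

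\begin{algorithm}[H]
\caption{The RPD method with a running sum}\label{alg:fix}
\begin{algorithmic}
\STATE Choose $x^0\in X^o$, $y^0=y^1\in\prod_iY_i^o$ and $\tau,\eta>0$. Set $S^0=0$.
\FOR{$t=1,\dots,N$}
\STATE 1. Set $x^t=\argmin_{x\in X}\{h(x)+\langle Ax,y^t+p(y^t-y^{t-1})\rangle+\eta V(x^{t-1},x)\}$ and $S^t=S^{t-1}+x^t$.
\STATE 2. Draw $i_t$ as in Algorithm~\ref{alg:rpd}. Keep $y_i^{t+1}=y_i^t$ for $i\ne i_t$, and for $i=i_t$ set
\[
y_i^{t+1}=\argmax_{y_i\in Y_i}\{\langle A_i(S^{t-1}+px^t),y_i\rangle-(t-1+p)J_i(y_i)-p\tau V_i(y_i^1,y_i)\}.
\]
\ENDFOR
\STATE {\bf Output:} $\hat z^N=(N+p-1)^{-1}\big((p-1)x^0+S^N,\ \sum_{t=2}^Ny^t+py^{N+1}\big)$.
\end{algorithmic}
\end{algorithm}

If $A^Ty^t$ is stored, an iteration needs one product with $A_{i_t}$ and one with $A_{i_t}^T$, as in Algorithm~\ref{alg:rpd}. In this section the closed sets $X$ and $Y$ may be unbounded, and \eqref{standing} is not assumed. For the analysis, define
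\[
\Phi_t(y)=\sum_{k=1}^{t-1}L(x^k,y)-p\tau V(y^1,y),\qquad\tilde y^t=\argmax_{y\in Y}\{\Phi_t(y)+pL(x^t,y)\}.
\]
The sequence $\tilde y^t$ is predictable, and Step 2 computes its block $i_t$. Also let $c^1=y^1$ and $c^{t+1}=c^t+(\tilde y^t-c^t)/p$. The following inequality holds on every sample path, with no perturbation term.

\begin{proposition}\label{prop:dual}
For all $y\in Y$,
\[
\sum_{t=1}^N[L(x^t,y)-L(x^t,\tilde y^t)]\le p\tau V(y^1,y)-\frac\tau2\sum_{t=1}^N\|\tilde y^t-c^t\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\phi_t=\sum_{k=1}^{t-1}[L(x^k,\tilde y^k)-\frac\tau2\|\tilde y^k-c^k\|^2]$. We show by induction that
\begin{equation}\label{ind}
\Phi_t(y)\le\phi_t-\tfrac{p\tau}2\|y-c^t\|^2\qquad\forall y\in Y.
\end{equation}
This holds for $t=1$. If it holds for $t$, then strong concavity and \eqref{ind} at $\tilde y^t$ give
\[
\Phi_t(y)+pL(x^t,y)\le\phi_t+p(\phi_{t+1}-\phi_t)-\tfrac{p\tau}2\|y-\tilde y^t\|^2 .
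\]
Add $1/p$ times this inequality to $1-1/p$ times \eqref{ind}. By the convexity of $\|\cdot\|^2$, we obtain \eqref{ind} for $t+1$. The case $t=N+1$ implies the claim.
\end{proof}

The negative term in the proposition controls how far the stored blocks lag behind $\tilde y^t$.

\begin{lemma}\label{lem:stale}
We have $\nn{\tilde y-y}^2\le12\,\nn{\tilde y-c}^2$.
\end{lemma}

\begin{proof}
Let $a^t=y^t-c^t$ and $b^t=\tilde y^t-c^t$. Then $a_i^{t+1}=(1-1/p)b_i^t$ if $i_t=i$, and $a_i^{t+1}=a_i^t-b_i^t/p$ otherwise. Hence
\begin{align*}
\E_t\|a^{t+1}\|^2&=(1-\tfrac1p)\|a^t-b^t/p\|^2+\tfrac1p(1-\tfrac1p)^2\|b^t\|^2\\
&\le(1-\tfrac1p)\|a^t\|^2+\tfrac2p\|a^t\|\|b^t\|+\tfrac1p\|b^t\|^2 .
\end{align*}
Summing over $t$ and using $a^1=0$, we get $\nn{a}^2\le2\nn{a}\nn{b}+\nn{b}^2$. So $\nn{a}\le(1+\sqrt2)\nn{b}$ and $\nn{b-a}\le(2+\sqrt2)\nn{b}$, and $(2+\sqrt2)^2<12$.
\end{proof}

\begin{theorem}\label{thm:fix}
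Let $A_{\max}=\max_i\|A_i\|$ and $z^0=(x^0,y^1)$, and suppose that $\eta\tau\ge12pA_{\max}^2$. For arbitrary distance generating functions, there is a random number $\delta$ with $\E\delta\le0$ such that the output of Algorithm~\ref{alg:fix} satisfies, simultaneously for all $z\in Z$,
\[
(N+p-1)Q_0(\hat z^N,z)\le\eta V(x^0,x)+p\tau V(y^1,y)+(p-1)Q_0(z^0,z)+\delta .
\]
\end{theorem}

\begin{proof}
Let $L_t(x)=pL(x,y^{t+1})-(p-1)L(x,y^t)$ and $q^t=pA^T(y^{t+1}-y^t)$, so that $q^0=0$. Then
\begin{equation}\label{unb}
\E_tL_t(\cdot)=L(\cdot,\tilde y^t),\qquad\E_t\|q^t\|_*^2\le pA_{\max}^2\|\tilde y^t-y^t\|^2 .
\end{equation}
The optimality condition for $x^t$ gives
\[
L_t(x^t)-L_t(x)\le\eta[V(x^{t-1},x)-V(x^t,x)-V(x^{t-1},x^t)]+\langle q^t-q^{t-1},x^t-x\rangle .
\]
The inner products sum to $\langle q^N,x^N-x\rangle-\sum_t\langle q^{t-1},x^t-x^{t-1}\rangle$. By Young's inequality,
\[
\sum_{t=1}^N[L_t(x^t)-L_t(x)]\le\eta V(x^0,x)+\frac1{2\eta}\sum_{t=1}^N\|q^t\|_*^2 .
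\]
Adding Proposition~\ref{prop:dual}, we obtain
\begin{equation}\label{last}
\sum_{t=1}^N[L(x^t,y)-L_t(x)]\le\eta V(x^0,x)+p\tau V(y^1,y)+\delta,
\end{equation}
where
\[
\delta=\sum_{t=1}^N\Big[L(x^t,\tilde y^t)-L_t(x^t)+\frac1{2\eta}\|q^t\|_*^2-\frac\tau2\|\tilde y^t-c^t\|^2\Big].
\]
By \eqref{unb}, Lemma~\ref{lem:stale} and the stepsize condition, $\E\delta\le0$. Finally,
\[
\sum_{t=1}^NL_t(x)=\sum_{t=2}^NL(x,y^t)+pL(x,y^{N+1})-(p-1)L(x,y^1).
\]
Since $L$ is convex-concave, the left-hand side of \eqref{last} is therefore at least $(N+p-1)Q_0(\hat z^N,z)-(p-1)Q_0(z^0,z)$.
\end{proof}

\begin{corollary}\label{cor:fix}
Let $Z$ be compact, and set $\tau=A_{\max}\sqrt{12D_X/D_Y}$ and $\eta=pA_{\max}\sqrt{12D_Y/D_X}$. Then Algorithm~\ref{alg:fix} satisfies
\[
\E[g_0(\hat z^N)]\le\frac{7pA_{\max}\sqrt{D_XD_Y}+(p-1)g_0(z^0)}{N+p-1},\qquad
\E[f(S^N/N)]-f^*\le\frac{7pA_{\max}\sqrt{D_XD_Y}}N .
\]
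\end{corollary}

\begin{proof}
Here $\eta D_X+p\tau D_Y\le7pA_{\max}\sqrt{D_XD_Y}$. For the first bound, maximize over $z$ in Theorem~\ref{thm:fix}. For the second, fix a minimizer $x^*$ of $f$ in \eqref{last}, maximize over $y$, and use $\E L_t(x^*)=\E L(x^*,\tilde y^t)\le f^*$.
\end{proof}

Unlike the perturbation in \eqref{relaxed}, the number $\delta$ in Theorem~\ref{thm:fix} does not depend on $z$. For unbounded problems, the theorem therefore gives an $\cO(1/N)$ bound on the true expected gap restricted to any compact set.

The first bound in Corollary~\ref{cor:fix} has the form known for Euclidean SPDHG \cite{AFC}, and it now holds in every geometry. Other routes to a non-Euclidean $\cO(1/N)$ rate are known. The method of Alacaoglu and Malitsky \cite{AM} updates all dual blocks in each iteration. The method of Diakonikolas \cite{Dia} also evaluates dual averaging steps lazily. Under componentwise Lipschitz constants $L_j$, its general bound involves $(\sum_jL_j^{1/2})^2$, which is $p^2A_{\max}$ for $p$ components with constant $A_{\max}$. For the primal error alone, smoothing \cite{Nes05} followed by an accelerated finite-sum method \cite{LLZ} gives essentially our second bound, once the target accuracy has been fixed.

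\section{Concluding remarks}\label{sec:end}

We have shown that the relaxed termination criterion of \cite{DL} cannot be replaced by the expected duality gap for the non-Euclidean RPD method. The true rate is $N^{-(3-\alpha)/(4-2\alpha)}$ for $\alpha$-regular dual setups with $0<\alpha<1$, and it is $N^{-1/2}$ for the entropy. A running sum of the primal iterates removes the loss.

Several questions remain. First, our lower bounds are worst-case statements in which the instance depends on $N$, and a fixed problem may converge faster asymptotically. Second, Theorem~\ref{thm:lr} assumes stepsizes that do not depend on $N$, and we have not determined how much can be gained by tuning them to $N$. Third, for bounded gradients we have proved that the exponent $3/4$ is sharp, but not a lower bound of exact order $N^{-3/4}$. Finally, it would be interesting to know whether the $\cO(1/N^2)$ rate of \cite{DL} for strongly convex $J_i$ suffers a similar loss in non-Euclidean geometry.

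\end{document}
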